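# HELLINGER BOUNDS FOR HIGH-DIMENSIONAL NON-CONVEX OPTIMIZATION WITH ADDITIVE GRADIENT NOISE: HEAVIER WEIBULL TAILS ARE EASIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for stochastic gradient descent with momentum (SGDM) worsen as the tail of the gradient noise grows heavier. We ask how hard the optimization problem itself is under a given noise law. Each query returns $\nabla F(x)+\xi/\sqrt d$, where $\xi$ is fresh and has i.i.d. coordinates. Let $H(\epsilon)$ be the largest squared Hellinger distance between the coordinate law and its shifts by at most $\epsilon$. Suppose the law is centered and unimodal, and $H(t)=\mathcal O(t^a)$ for some $a>0$. We prove that, for small $\epsilon$ and polynomially large dimension, finding an $\epsilon$-stationary point of an $L$-smooth function with initial gap $\Delta$ takes $\widetilde\Theta(\Delta L/(\epsilon^2H(\epsilon)))$ queries. The algorithm does not know the law. The lower bound covers all algorithms, and gives $\Omega(\Delta L\sigma^2/\epsilon^4)$ for isotropic Gaussian noise. In high dimension, methods confined to the span of their gradients, including SGDM, need $\Omega(\Delta L\sigma^2/\epsilon^4)$ queries under every zero-mean law of variance $\sigma^2$. We prove analogous bounds under the Polyak-Łojasiewicz condition. For centered Weibull noise with fixed variance and tail parameter $\theta>1/2$, the dimension-free complexity is $\Theta(\epsilon^{-2-1/\theta})$, so within this family heavier tails are easier.

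## 1 INTRODUCTION

SGDM is a standard tool for non-convex learning, and its gradient noise is often heavy-tailed. Anonymous (n.d.) analyzes SGDM under sub-Weibull noise and obtains bounds that deteriorate with the tail parameter $\theta$. The accompanying experiments add i.i.d. noise of fixed variance to every coordinate of the gradient, and performance drops as $\theta$ increases. This leaves open whether heavy tails make the problem harder or only affect the method.

The effect of noise can be studied for a class of laws or for one law at a time. For classes defined by a moment bound, the minimax rates are known (Ghadimi & Lan, 2013; Zhang et al., 2020; Arjevani et al., 2023), also under the Polyak-Łojasiewicz (PL) condition (Masiha et al., 2026; Ou & Wang, 2026). Such lower bounds choose the noise adversarially, and the noise of Arjevani et al. depends on the query point. Drori & Shamir (2020) prove an $\epsilon^{-4}$ bound under Gaussian noise, but only for SGD without averaging. We know of no $\epsilon^{-4}$ bound for arbitrary algorithms under isotropic Gaussian noise.

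For a single law, Polyak & Tsypkin (1980) identified Fisher information as the relevant quantity in regular asymptotic problems. Nonlinear methods can recover finite-variance rates under symmetric or structured heavy-tailed noise (Puchkin et al., 2024; Armacki et al., 2025). In location estimation, non-regular laws allow faster rates, governed by Hellinger distance (Ibragimov & Has'minskii, 1981; Compton & Valiant, 2025). We have not found a corresponding characterization for non-convex optimization.

This paper gives one for additive noise with i.i.d. coordinates. The contributions are as follows.

1) For every centered unimodal law, one algorithm finds an $\epsilon$-stationary point with $\widetilde{\mathcal O}(\Delta L/(\epsilon^2H(\epsilon)))$ queries as $\epsilon\to0$. It is given a scale bound and the type of centering, but not the law.

2) For every law with $H(t)=\mathcal O(t^a)$, no algorithm does better in polynomially large dimension, up to logarithms. This is the main technical result. It uses a new hard function that a long step along a poor gradient estimate cannot unlock.

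3) In high dimension, SGDM and every other span method need $\Omega(\Delta L\sigma^2/\epsilon^4)$ queries under each zero-mean law of variance $\sigma^2$. They are therefore polynomially suboptimal for uniform noise and for Weibull noise with $\theta>1/2$.

4) Under the PL condition, for a known unimodal law with $H(t)=\mathcal O(t^a)$ and a large condition number, the high-dimensional complexity is $\widetilde\Theta((L/\mu)/H(\sqrt{\mu\epsilon}))$.

Section 2 sets up the model and Section 3 states the results. Section 4 works out examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 PRELIMINARIES

### 2.1 NOTATIONS

Let $\mathcal F(\Delta,L)$ contain the functions $F:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $F(0)-F^*\le\Delta$, where $F^*=\inf F$. Let $\mathcal F(\Delta,L,\mu)$ contain those that also satisfy the PL condition $F-F^*\le\|\nabla F\|^2/(2\mu)$.

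An algorithm queries $x_1,\dots,x_T$ adaptively and possibly at random, receives $g_1,\dots,g_T$, and outputs $x_{T+1}$. It is a *span method* if $x_t\in\operatorname{span}(g_1,\dots,g_{t-1})$ for all $t\le T+1$. SGDM started at $0$,
$$m_t=\gamma_tm_{t-1}+\eta_tg_t,\qquad x_{t+1}=x_t-m_t,\qquad m_0=0,$$
is a span method for all adaptive scalars $\gamma_t,\eta_t$. So are its normalized, norm-clipped and averaged variants.

For a law $P$ on $\mathbb R$ with density $p$, put
$$h^2(t)=\frac12\int\big(\sqrt{p(y)}-\sqrt{p(y-t)}\big)^2dy,\qquad H(t)=\sup_{|s|\le t}h^2(s).$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\widetilde{\mathcal O}$ hides polylogarithmic factors in $d$, the inverse failure probability, and the ratios appearing in the bound.

### 2.2 ASSUMPTIONS

Each theorem says which of the following it uses.

**Assumption 2.1.** A query at $x$ returns $g=\nabla F(x)+\xi/\sqrt d$. The vector $\xi$ is independent of the past and has i.i.d. coordinates with law $P$ and density $p$.

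If $P$ has mean zero and variance $\sigma^2$, the total noise variance is $\sigma^2$ in every dimension.

**Assumption 2.2.** The density $p$ is nondecreasing up to some point and nonincreasing after it.

**Assumption 2.3.** Either (a) $P$ has mean zero and variance at most $\sigma^2$, or (b) $P$ has median zero and $P([-\sigma,\sigma])\ge3/4$.

**Assumption 2.4.** There are $B,a>0$ with $H(t)\le Bt^a$ for all $t>0$.

**Remark 2.5.** Case (b) needs no moments. Assumption 2.4 holds for any unimodal density in $L^r$ with $r>1$. Indeed, $h^2(t)$ is then at most the largest mass of an interval of length $|t|$, which is at most $\|p\|_r|t|^{1-1/r}$.

Given a resolution $t>0$, a law $Q$, a set $A$ and a sign $s$, define the *margin*
$$\operatorname{mar}_Q(A,s)=\sqrt{Q(A)}-\sup_{u\ge t}\sqrt{Q(A-su)}.$$
Given an empirical law $Q_N$ and a threshold $\tau$, the *scan* returns the infimum (if $s=1$) or supremum (if $s=-1$) of
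$$\big\{\phi:\sqrt{Q_N(A+\phi)}\ge\tau\big\}.$$
It returns $0$ if this value is not finite.

---

**Algorithm 1** Gradient descent with calibrated scans

**Require:** $\Delta,L,\sigma,\epsilon,\delta$, and the case of Assumption 2.3. Set $t=\epsilon/8$ and $I=\lceil11\Delta L/\epsilon^2\rceil+1$.

1. Query $0$ repeatedly. From the first coordinate of $\sqrt d\,g$, estimate $\sqrt d\,\partial_1F(0)$ within $t$. Call the estimate $\hat c$.
2. For $m=1/2,1/4,\dots$, set $k=\lceil Cm^{-1}\log(2/m)\rceil$ and make $\lceil Ckm^{-2}\log(k/\delta)\rceil$ new queries at $0$. Let $\hat P$ be the empirical law of the first coordinate of $\sqrt d\,g$, minus $\hat c$. Stop when some sign $s$ and some union $A$ of at most $k$ intervals have $\operatorname{mar}_{\hat P}(A,s)\ge m$. Set $\tau=\sqrt{\hat P(A)}-m/2$.
3. Start at $x=0$ and repeat at most $I$ times. Make $N=\lceil Cm^{-2}\log(kdI/\delta)\rceil$ queries at $x$. Scan each coordinate of $\sqrt d\,g$ and divide by $\sqrt d$ to get $\hat g$. If $\|\hat g\|\le3\epsilon/4$, return $x$. Otherwise set $x\leftarrow x-\hat g/L$.

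---

## 3 MAIN RESULTS

### 3.1 BOUNDS IN THE GENERAL NON-CONVEX CASE

#### 3.1.1 Upper Bound

**Theorem 3.1.** *Suppose Assumptions 2.1, 2.2 and 2.3 hold and $F\in\mathcal F(\Delta,L)$. With probability at least $1-\delta$, Algorithm 1 returns $x$ with $\|\nabla F(x)\|\le\epsilon$ after*
$$\widetilde{\mathcal O}\Big(\frac{1+\Delta L/\epsilon^2}{H(\epsilon)}+\frac1{H(\epsilon)^{3/2}}+\frac{\sigma^2}{\epsilon^2}\Big)$$
*queries.*

**Remark 3.2.** For fixed $P,\Delta,L,\sigma$, the first term dominates as $\epsilon\to0$, by Lemma B.1. For a known law, that term can also be derived from the unimodal location estimator of Compton & Valiant (2025). They prove that its rate cannot be attained in a single estimation problem when the unimodal law is unknown. Optimization escapes this obstruction because the law is learned once and used at every step. We count queries only; the search in Step 2 is not claimed to be efficient.

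#### 3.1.2 Lower Bounds

**Theorem 3.3.** *Suppose Assumptions 2.1 and 2.4 hold and $\Delta L/\epsilon^2\ge C$. Let $d\ge d_0$, where $d_0$ is polynomial in $1/\epsilon$ for fixed $P,\Delta,L$. Consider any algorithm, possibly knowing $P$, with*
$$T\le\frac{c\,\Delta L}{\epsilon^2H(\epsilon)}.$$
*There is $F\in\mathcal F(\Delta,L)$ for which $\|\nabla F(x_{T+1})\|>\epsilon$ with probability at least $3/4$.*

**Remark 3.4.** Under all four assumptions, Theorems 3.1 and 3.3 match up to logarithms for small $\epsilon$ and polynomial $d\ge d_0$.

The proof hides a chain of $K$ directions, following Carmon et al. (2020) and Arjevani et al. (2023). It uses dense sign vectors, as Peng et al. (2026) do for finite sums. Additive noise creates two new difficulties. First, placing the directions in disjoint coordinate blocks would divide the noise on each by $K$, so they must share all coordinates. Second, every answer then gives a weak estimate of the current direction, and a long step along that estimate would open an ordinary inner-product gate. Our gate opens only when the query is also close to a box spanned by the hidden directions.

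**Theorem 3.5.** *Suppose Assumption 2.1 holds, $P$ has mean zero and variance $\sigma^2\in(0,\infty)$, and $\Delta L/\epsilon^2\ge C$. For all sufficiently large $d$ and every span method with*
$$T\le c\,\Delta L\sigma^2/\epsilon^4,$$
*there is $F\in\mathcal F(\Delta,L)$ for which $\|\nabla F(x_{T+1})\|>\epsilon$ with probability at least $3/4$.*

**Remark 3.6.** SGD attains this order for $\epsilon\le\sigma$ (Ghadimi & Lan, 2013). Thus the best span method depends on the law only through its variance. Under all four assumptions, it loses a factor $\sigma^2H(\epsilon)/\epsilon^2$ against the optimum, up to logarithms. This factor stays bounded as $\epsilon\to0$ exactly when $P$ has finite Fisher information.

### 3.2 BOUNDS WITH THE POLYAK-ŁOJASIEWICZ CONDITION

**Theorem 3.7.** *Suppose Assumption 2.1 holds. Let $\kappa=L/\mu$ and $\epsilon\le c\Delta$. Call an output successful if $F(x_{T+1})-F^*\le\epsilon$.*

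*(1.) If $P$ is known and satisfies Assumption 2.2, an algorithm succeeds on every $F\in\mathcal F(\Delta,L,\mu)$ with probability at least $1-\delta$ using*
$$\widetilde{\mathcal O}\big(\kappa\log(\Delta/\epsilon)/H(\sqrt{\mu\epsilon})\big)$$
*queries.*

*(2.) Suppose Assumption 2.4 holds, $\kappa\ge C$, and $d\ge d_0$, where $d_0$ is polynomial in $\kappa$ and $1/(\mu\epsilon)$ for fixed $P$. Every algorithm with $T\le c\kappa/H(\sqrt{\mu\epsilon})$ fails on some $F\in\mathcal F(\Delta,L,\mu)$ with probability at least $3/4$.*

*(3.) Suppose $P$ has mean zero and variance $\sigma^2\in(0,\infty)$, $\kappa\ge C$, and $d$ is sufficiently large. Every span method with $T\le c\kappa\sigma^2/(\mu\epsilon)$ fails on some $F\in\mathcal F(\Delta,L,\mu)$ with probability at least $3/4$.*

**Remark 3.8.** For Gaussian noise, part (2) gives $\Omega(L\sigma^2/(\mu^2\epsilon))$. The extra condition number in the PL rate is therefore not caused by adversarial noise. The deterministic $\Omega(\kappa)$ bound is due to Yue et al. (2023).

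### 3.3 BOUNDS WITH WEIBULL NOISE

Let $E$ be standard exponential. The *centered Weibull law* with tail parameter $\theta$ is the law of $E^\theta$, shifted and scaled to have mean zero and variance $\sigma^2$. It is sub-Weibull with parameter $\theta$.

**Theorem 3.9.** *Suppose Assumption 2.1 holds with a known centered Weibull law, $\theta>1/2$. Consider the number of queries needed to succeed with probability at least $1/2$ in every dimension. Constants below depend on $\theta$.*

*(1.) For $\epsilon\le c\min\{\sigma,\sqrt{\Delta L}\}$, finding an $\epsilon$-stationary point over $\mathcal F(\Delta,L)$ takes*
$$\Theta\big(\Delta L\,\sigma^{1/\theta}\epsilon^{-2-1/\theta}\big)$$
*queries.*

*(2.) For $\kappa\ge C$ and $\epsilon\le c\min\{\Delta,\sigma^2/\mu\}$, reaching error $\epsilon$ over $\mathcal F(\Delta,L,\mu)$ takes*
$$\Theta\big(\kappa(\sigma^2/(\mu\epsilon))^{1/(2\theta)}\big)$$
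*queries, up to a factor $\log(\Delta/\epsilon)$.*

**Remark 3.10.** Up to logarithms, the optimal PL error is $T^{-2\theta}$, while span methods cannot beat $T^{-1}$. The tail is not the cause of the gain. At fixed variance, a heavier Weibull tail comes with more mass near the edge of the support, and that edge reveals the gradient. The upper bounds of Anonymous (n.d.) concern SGDM over a whole class of laws and are not contradicted.

## 4 EXAMPLES

The following rates are consequences of the theorems, in high dimension and up to logarithms. Nothing here is simulated.

| Coordinate law | $H(t)$ as $t\to0$ | Optimal queries | Best span method |
|---|---|---|---|
| Gaussian, Laplace | $\asymp t^2$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| Cauchy | $\asymp t^2$ | $\epsilon^{-4}$ | not covered |
| Uniform | $\asymp t$ | $\epsilon^{-3}$ | $\epsilon^{-4}$ |
| Centered Weibull, $\theta>1/2$ | $\asymp t^{1/\theta}$ | $\epsilon^{-2-1/\theta}$ | $\epsilon^{-4}$ |
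| Law of $\pm E^\theta$ (fair sign), $\theta>1$ | $\asymp t^{1/\theta}$ | $\epsilon^{-2-1/\theta}$ | $\epsilon^{-4}$ |

The first two rows follow from Lemma B.1(d) and $h^2(t)\le\mathcal I t^2/8$, where $\mathcal I$ is the Fisher information. The uniform row is a direct calculation, and Appendix C.6 covers the last two.

The experiments of Anonymous (n.d.) include $\theta=1$ and $\theta=5$, without naming a particular sub-Weibull law. For the centered Weibull law, these values give optimal exponents $3$ and $2.2$, against $4$ for SGDM.

## 5 CONCLUSIONS

For additive noise with i.i.d. centered unimodal coordinates and $H(t)=\mathcal O(t^a)$, the Hellinger modulus determines the high-dimensional complexity of smooth non-convex optimization up to logarithms. Span methods cannot exploit anything beyond the variance. Our results leave open low dimensions, general multimodal laws, and noise whose law depends on the query point, such as finite-sum sampling noise.

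## REFERENCES

Anonymous. Sharper bounds of non-convex stochastic gradient descent with momentum. Manuscript under review, n.d.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

A. Armacki, D. Bajović, D. Jakovetić, and S. Kar. Optimal high-probability convergence of nonlinear SGD under heavy-tailed noise via symmetrization. Preprint, 2025.

L. Birgé. On the risk of histograms for estimating decreasing densities. *Annals of Statistics*, 1987.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. Preprint, 2025.

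Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

I. Ibragimov and R. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

S. Masiha, N. Kiyavash, and P. Thiran. Sharp first-order lower bounds under α-Polyak-Łojasiewicz conditions. arXiv:2606.28278, 2026.

W. Ou and X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak-Łojasiewicz objectives. arXiv:2609.03990, 2026.

Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

A. Pensia, V. Jog, and P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. *IEEE Transactions on Information Theory*, 2024.

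B. Polyak and Ya. Tsypkin. Optimal pseudogradient adaptation algorithms. *Automation and Remote Control*, 1980.

N. Puchkin, E. Gorbunov, N. Kutuzov, and A. Gasnikov. Breaking the heavy-tailed noise barrier in stochastic optimization problems. *AISTATS*, 2024.

P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*, 2023.

J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

## A SUMMARY OF RESULTS

Table 1 lists the leading terms for small $\epsilon$. Assumption 2.1 applies throughout, and all lower bounds require high dimension.

**Table 1: Summary of results.**

| Result | Conditions | $\lVert\nabla F\rVert\le\epsilon$ | $F-F^*\le\epsilon$ under PL |
|---|---|---|---|
| Upper bound | 2.2; also 2.3 (left) or known law (right) | $\widetilde{\mathcal O}\big(\frac{\Delta L}{\epsilon^2H(\epsilon)}\big)$ | $\widetilde{\mathcal O}\big(\frac{\kappa}{H(\sqrt{\mu\epsilon})}\big)$ |
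| Lower bound, all algorithms | 2.4; $\kappa\ge C$ (right) | $\Omega\big(\frac{\Delta L}{\epsilon^2H(\epsilon)}\big)$ | $\Omega\big(\frac{\kappa}{H(\sqrt{\mu\epsilon})}\big)$ |
| Lower bound, span methods | mean 0, variance $\sigma^2$; $\kappa\ge C$ (right) | $\Omega\big(\frac{\Delta L\sigma^2}{\epsilon^4}\big)$ | $\Omega\big(\frac{\kappa\sigma^2}{\mu\epsilon}\big)$ |

## B PRELIMINARIES

### B.1 HELLINGER MODULUS

**Lemma B.1.**

(a) $H(kt)\le k^2H(t)$ for positive integers $k$, and $H(t)\to0$ as $t\to0$.

(b) Under Assumption 2.2, $H(t)=h^2(t)$.

(c) Two products of shifted copies of $P$, whose shifts differ by $s_1,s_2,\dots$, have total variation distance at most $(2\sum_iH(|s_i|))^{1/2}$.

(d) Under Assumption 2.3, $H(t)\ge c\min\{1,t^2/\sigma^2\}$.

*Proof.* Part (a) follows from the triangle inequality and continuity of translation in $L^2$.

For (b), expand $\sqrt p$ into the indicators of its superlevel sets, which are nested intervals. The overlap of two nested intervals does not increase as one is translated farther in a fixed direction.

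For (c), squared Hellinger distance is subadditive over products, and total variation is at most $\sqrt2$ times Hellinger distance.

For (d), $P([-2\sigma,2\sigma])\ge3/4$. A shift by $5\sigma$ therefore has total variation at least $1/2$, so $H(5\sigma)\ge1/8$. Now apply (a). □

### B.2 AUXILIARY LEMMAS

**Lemma B.2** (relative deviations; Boucheron et al., 2005, Theorem 5.1). *Let a class of sets have shatter function $S$, and let $Q_N$ be the empirical law of $N$ independent draws from $Q$. With probability at least $1-\delta$, every set $A$ in the class satisfies*
$$\big|\sqrt{Q_N(A)}-\sqrt{Q(A)}\big|\le2\sqrt{\frac{\log S(2N)+\log(8/\delta)}N}.$$

Unions of at most $k$ intervals have $S(2N)\le(2N+1)^{2k}$. The translates of one such union have $S(2N)\le8kN+1$.

We also use the standard consequence of $L$-smoothness
$$F(x-\hat g/L)\le F(x)-\frac{\|\nabla F(x)\|^2}{2L}+\frac{\|\hat g-\nabla F(x)\|^2}{2L}.\tag{1}$$

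## C PROOF OF MAIN RESULTS

### C.1 PROOF OF THEOREM 3.1

The first lemma combines geometric discretization of a density (Birgé, 1987) with thresholding of a likelihood ratio (Pensia et al., 2024).

**Lemma C.1.** *Let $P$ be unimodal, $t>0$ and $h=h(t)$. There are a sign $s$ and a union $A$ of at most $Ch^{-1}\log(2/h)$ intervals such that*
$$\operatorname{mar}_P(A,s)\ge m_*:=\frac h{9\sqrt{2\log_2(5/h)}}.$$

*Proof.* Write $p_u=p(\cdot-u)$. After reflecting $P$ if necessary, $\int(\sqrt p-\sqrt{p_t})_+^2\ge h^2$. We then take $s=1$.

If $p(y)>p_t(y)$, then $y-t$ is left of the mode. Hence $p_u(y)\le p_t(y)$ for all $u\ge t$.

Set $\eta=h/5$. Let $f$ be $tp$ clipped to $[\eta^2,4]$, and define
$$\ell=\big\lfloor\eta^{-1}\log(f/\eta^2)\big\rfloor,\qquad Z(y)=\ell(y)-\ell(y-t),\qquad A_j=\{Z\ge j\}.$$
The function $\ell$ is unimodal with $\mathcal O(\eta^{-1}\log(1/\eta))$ values, so each $A_j$ has the required number of intervals.

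On $\{p>p_t\}$, put $r=\log(p/p_t)$ and $r'=\log(f/f(\cdot-t))$. Then $r'\le r$ and $|r'-Z\eta|<\eta$. For $j\ge2$, the set $A_j$ lies in $\{p>p_t\}$, and therefore
$$\sup_{u\ge t}P(A_j-u)\le e^{-j\eta/2}P(A_j).\tag{2}$$

We split $\{p>p_t\}$ into two parts. Where $tp\le e^2\eta^2$, the contribution to the Hellinger integral is at most $\int(\tilde p-\tilde p_t)_+$, with $\tilde p=\min\{p,e^2\eta^2/t\}$. Each superlevel interval of $\tilde p$ contributes at most $t$, so this is at most $e^2\eta^2$.

On the remaining part, unimodality gives $tp_t\le1$. Either no clipping occurs and $r'=r$, or clipping occurs and $r'\ge1$. Thus
$$(\sqrt p-\sqrt{p_t})^2\le p\min\{r,1\}^2\le p\min\{(Z+1)\eta,1\}^2.$$
Group the values $Z\ge2$ dyadically, stopping at the first $j$ with $2j\eta\ge1$. This gives
$$h^2\le(e^2+4)\eta^2+\sum_{j=2,4,\dots}\min\{2j\eta,1\}^2P(A_j),$$
with at most $\log_2(1/\eta)$ summands. Some summand is at least $h^2/(2\log_2(1/\eta))$. By (2), its set has margin at least
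$$(1-e^{-j\eta/4})\sqrt{P(A_j)}\ge\tfrac19\min\{2j\eta,1\}\sqrt{P(A_j)}\ge m_*.\qquad\square$$

*Proof of Theorem 3.1.* We allow failure probability $\delta/3$ for each step of the algorithm.

**(1.) Centering.** In case (a), median-of-means reaches accuracy $t$ with $\mathcal O((1+\sigma^2/t^2)\log(3/\delta))$ queries.

In case (b), both $[-\sigma,0]$ and $[0,\sigma]$ have mass at least $1/4$. We claim that $P([0,u])\ge u/(4\sigma)$ for $u\le\sigma$. Otherwise $p<1/(4\sigma)$ somewhere in $(0,u)$, while $p\ge1/(4\sigma)$ somewhere on each side of that point, contradicting unimodality. The same bound holds on the left. By Hoeffding's inequality, the sample median needs the same order of queries.

Condition on this step. The observations of Step 2 have law $P'$, a shift of $P$ by some $b$ with $|b|\le t$.

**(2.) Calibration.** Apply Lemma B.2 with failure probability $\delta m/3$ in round $m$. In every round, $\sqrt{\hat P}$ and $\sqrt{P'}$ then differ by at most $m/4$ on all unions of $k$ intervals.

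By Lemma C.1, the loop stops once $m\le2m_*/3$, so its final value satisfies $m\ge m_*/3$. Lemma B.1 gives $h^2(t)\ge H(\epsilon)/64$. The loop therefore uses $\widetilde{\mathcal O}(H(\epsilon)^{-3/2})$ queries, and $N=\widetilde{\mathcal O}(1/H(\epsilon))$. Moreover,
$$\sqrt{P'(A)}\ge\tau+m/4,\qquad\sup_{u\ge t}\sqrt{P'(A-su)}\le\tau-m/4.$$

**(3.) Descent.** Coordinate $i$ of $\sqrt d\,g$ has law $P'$ shifted by $\phi_0=\sqrt d\,\partial_iF(x)-b$. Apply Lemma B.2 to the translates of $A$, with a union bound over coordinates and iterations. All deviations are then below $m/4$.

So $\phi_0$ passes the scan, and every $\phi$ with $s(\phi_0-\phi)\ge t$ fails. The scan is within $t$ of $\phi_0$, which gives $\|\hat g-\nabla F(x)\|\le2t=\epsilon/4$.

A returned point has gradient norm at most $\epsilon$. At any other iterate the gradient norm exceeds $\epsilon/2$, and (1) decreases $F$ by at least $3\epsilon^2/(32L)$. Hence the algorithm returns within $I$ iterations. □

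### C.2 THE HARD FUNCTION

Fix orthonormal vectors $v_1,\dots,v_K$. Write $q_j=\langle v_j,x\rangle$, let $\bar q_j$ be $q_j$ clipped to $[0,5]$, and put
$$z=x-\sum_j\bar q_jv_j.$$
Thus $\|z\|$ is the distance from $x$ to a box spanned by the $v_j$.

**Lemma C.2.** *There are absolute constants $K_0,L_0,C_1$ such that, for $K\ge K_0$ and $R=C_1K$, a function $F_*$ has the following properties.*

*(a) It is $L_0$-smooth, has minimum $0$, satisfies $F_*(0)\le CK$, and satisfies the PL condition with parameter $1/(4K)$.*

*(b) If $\|x\|>2R$, or if $q_j\le1/K$ for all $j>K/2$, then $F_*(x)\ge K/2$ and $\|\nabla F_*(x)\|\ge1/2$.*

*(c) On $\|x\|>2R$ it is radial and independent of the $v_j$. On $\|x\|\le2R$,*
$$\nabla F_*(x)=\alpha x+\sum_jc_jv_j,\qquad|\alpha|,|c_j|\le C.$$

*(d) If $\|x\|\le2R$, $j\ge2$, $q_j\le1/K$ and $c_j\ne0$, then $q_{j-1}>2$ and $\|z\|<3$.*

*Proof.* **(1.) Ingredients.** Fix three smooth functions.

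- $\Gamma$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- $b$ is supported in $[-3/2,3/2]$, with $|b|\le2$ and $b(s)=s$ on $[-1,1]$.
- $\Psi$ vanishes on $(-\infty,1/2]$, with $0\le\Psi'\le1$, $\Psi'=1$ on $[1,3]$, and $\Psi'=0$ on $[4,\infty)$.

Put $\psi=\Psi(3)$. Then $\psi\ge2$ and $\Psi\le\psi+1\le3\psi/2$. Define
$$e(s)=s^2\big(1-\Gamma(Ks-1)\big)+(s-5)_+^2,$$
$$D(x)=\Big(1+\|x\|^2-\sum_j\big(q_j^2-e(q_j)\big)\Big)^{1/2},\qquad J(q)=\sum_jb(q_j)\prod_{i<j}\Gamma(q_i-2).$$

The derivative $e'$ is $C$-Lipschitz. We have $e(s)=s^2$ for $s\le1/K$. On $[0,5]$, we have $0\le e\le4/K^2$ and $|e'|\le C/K$. Therefore
$$1+\|z\|^2\le D^2\le2+\|z\|^2,\qquad\nabla D=\frac{x-\sum_j\big(q_j-e'(q_j)/2\big)v_j}D.\tag{3}$$
The function $D^2-1$ is nonnegative and $C$-smooth, so its squared gradient norm is at most $C(D^2-1)$. It follows that $\nabla D$ is bounded and Lipschitz, with absolute constants.

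The summands of $J$ have pairwise disjoint closed supports, so $|J|\le2$ and it suffices to bound the derivatives of one summand. Write $\Gamma_i=\Gamma(q_i-2)$. Since $1-\Gamma$ is nonnegative and smooth, $\Gamma_i'^2\le C(1-\Gamma_i)$. Hence the squared gradient norm of $\prod_i\Gamma_i$ is at most
$$C\sum_i(1-\Gamma_i)\prod_{l\ne i}\Gamma_l\le C,$$
because the sum is the probability of exactly one failure in independent trials. The same argument with two failures bounds the Frobenius norm of the off-diagonal Hessian. The diagonal entries are bounded.

Consequently $\Gamma(3-D)J(q)$ is $C$-smooth and $C_0$-Lipschitz for an absolute $C_0$. Set $A=2C_0+4$ and define
$$G_0=AD-A\sum_j\Psi(q_j)-\Gamma(3-D)J(q),\qquad G_1=A\sqrt{1+\|x\|^2},$$
$$\lambda=\Gamma(2-\|x\|/R),\qquad G=\lambda G_0+(1-\lambda)G_1,$$
$$s_0=2A-AK\psi,\qquad F_*=\frac{(G-s_0)_+^2}{2K}.$$
We have $|G_0-G_1|\le CK$. Choose $C_1$ so large that $|G_0-G_1|\,\|\nabla\lambda\|\le1$. Then $G$ is $C$-smooth and $\|\nabla G\|\le C\sqrt K$.

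**(2.) If $G(x)>s_0$, then $\|\nabla G(x)\|\ge1/2$.**

Suppose first that $\|z\|\ge1$. By (3), $\langle\nabla D,z\rangle=\|z\|^2/D\ge\|z\|/2$. Also $\Psi'(q_j)=0$ whenever $\langle v_j,z\rangle\ne0$. Therefore
$$\langle\nabla G_0,z\rangle\ge(A/2-C_0)\|z\|=2\|z\|.$$
This settles the case $\|x\|\le R$. If $\|x\|>R$, then $\|z\|\ge\|x\|-5\sqrt K\ge3\|x\|/4$ and $\langle x,z\rangle\ge\|z\|^2$. So $\langle\nabla G_1,z\rangle\ge2\|z\|$ as well, and $\langle\nabla G,z\rangle\ge\|z\|$.

Now suppose $\|z\|<1$. Then $D<2$ and $\|x\|<R$, so locally $G=AD-A\sum_j\Psi(q_j)-J$. If all $q_j\ge3$, then $J=0$ and $G\le s_0$. Otherwise let $j$ be the first index with $q_j<3$. We have $q_j>-1$ and
$$\langle\nabla G,v_j\rangle=\frac{Ae'(q_j)}{2D}-A\Psi'(q_j)-\partial_jJ.$$
The first term is at most $CA/K\le1/2$. If $q_j\le1$, then $\partial_jJ=1$. If $1<q_j<3$, then $A\Psi'(q_j)=A$ and $|\partial_jJ|\le C_0$. In both cases the derivative is at most $-1/2$.

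**(3.) The four properties.** On $\|x\|\le2R$, we have $(G-s_0)_+\le CK$. Outside this ball, $G=G_1$, $(G-s_0)_+\le C\|x\|$ and $\|\nabla^2G\|\le A/\|x\|$. Together with $\|\nabla G\|^2\le CK$, these bounds show that $F_*$ is $L_0$-smooth and $F_*(0)\le CK$.

The function $F_*$ vanishes at $3\sum_jv_j$. Part (2) gives $\|\nabla F_*\|^2\ge F_*/(2K)$. This proves (a).

Under the hypothesis of (b), $G\ge-\frac34AK\psi$. Hence $G-s_0\ge AK/2-2A\ge K$, and (b) follows.

Part (c) follows from (3), since $s-e'(s)/2$ is bounded and $\nabla\lambda,\nabla G_1$ are multiples of $x$.

For (d), the condition $q_j\le1/K$ gives $q_j-e'(q_j)/2=0$ and $\Psi'(q_j)=0$. Thus $c_j\ne0$ requires $\Gamma(3-D)\,\partial_jJ\ne0$. The first factor gives $\|z\|<3$. The summands of $J$ with index above $j$ vanish near $x$, so the second factor gives $q_{j-1}>2$. □

### C.3 PROOF OF THEOREM 3.3

For $\nu>0$, we use
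$$F(x)=\frac{L_0\nu^2}L\,F_*\Big(\frac{Lx}{L_0\nu}\Big).\tag{4}$$
This function is $L$-smooth and has gap at most $CK\nu^2/L$. After rescaling the queries, the oracle returns $\nu\nabla F_*(x_t)+\xi_t/\sqrt d$.

**(1.) Hidden directions.** Draw $u_1,\dots,u_K$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Let $\rho=1/(6KR)$, and let $\mathcal E$ be the event that their Gram matrix is within $\rho/4$ of the identity in operator norm. By Hoeffding's inequality, $\Pr(\mathcal E)\ge0.99$ when $d\ge CK^6\log K$.

On $\mathcal E$, obtain $v_1,\dots,v_K$ by Gram–Schmidt, so that $\|v_j-u_j\|\le\rho$. For $\|x_t\|\le2R$, write
$$\nabla F_*(x_t)=\alpha_tx_t+\sum_j\beta_{t,j}u_j.$$
For larger queries, set these coefficients to zero. Near-orthogonality gives $|\beta_{t,j}|\le|c_j|+C\rho\sqrt K\le C$. Since Gram–Schmidt is triangular, $\beta_{t,j}\ne0$ implies $c_i\ne0$ for some $i\ge j$. Both facts remain true if the coefficients are rounded toward zero.

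Put
$$w_j(x)=x-\sum_{i<j}\bar q_iv_i,$$
which depends only on $x$ and $u_1,\dots,u_{j-1}$. Define it arbitrarily when those vectors are linearly dependent. Let $m_{t,j}=\#\{s<t:\beta_{s,j}\ne0\}$. Call a run *$n$-slow* if, for all $j$ and $t\le T+1$,
$$m_{t,j}=0\implies\langle u_j,x_t\rangle\le2\rho\|x_t\|,\tag{5}$$
$$m_{t,j}\le n\implies\langle u_j,w_j(x_t)\rangle\le\|w_j(x_t)\|/10.\tag{6}$$

**Lemma C.3.** *On $\mathcal E$, the output of an $n$-slow run with $T\le\lfloor K/2\rfloor(n+1)$ satisfies the hypothesis of Lemma C.2(b).*

*Proof.* If $m_{t,j}=0$ and $\|x_t\|\le2R$, then (5) gives $q_j(x_t)\le3\rho\cdot2R=1/K$.

Let $\tau_j$ be the first time at which $\beta_{t,i}\ne0$ for some $i\ge j$, or $\infty$ if there is none. Suppose $t=\tau_{j+1}$ is finite and $t\le\tau_j+n$. Then $\|x_t\|\le2R$, and $q_i(x_t)\le1/K$ for all $i>j$. Some $c_i$ with $i>j$ is nonzero. Lemma C.2(d) forces $i=j+1$, $q_j>2$ and $\|z\|<3$.

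Since $w_j=z+\sum_{i\ge j}\bar q_iv_i$, we get
$$\|w_j\|\le3+5+1=9,\qquad\langle u_j,w_j\rangle\ge q_j-9\rho>1.$$
But $m_{t,j}\le t-\tau_j\le n$, which contradicts (6).

Thus $\tau_{j+1}\ge\tau_j+n+1$. Every $j>K/2$ therefore has $m_{T+1,j}=0$, and the first observation of the proof finishes the argument. □

**(2.) Learning one direction.**

**Lemma C.4.** *Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$. For finitely many fixed numbers $b_s$, let $Y_s=b_su+\xi_s/\sqrt d$. Let $w$ depend on the $Y_s$ and independent randomness. For $\rho\le1/2$, with probability at least $1-2e^{-2\rho^4d}$,*
$$\langle u,w\rangle\le\|w\|\Big[\Big(2\sum_sH(2|b_s|)\Big)^{1/4}+2\rho\Big].$$

*Proof.* The observations in one coordinate have law $Q_+$ or $Q_-$, according to its sign. By Lemma B.1(c), their total variation distance is $\pi\le(2\sum_sH(2|b_s|))^{1/2}$. Write $Q_\pm=(1-\pi)Q_0+\pi Q'_\pm$.

Reveal which coordinates use the second component, together with their signs. The unrevealed signs are independent and uniform given all this information and the observations.

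The revealed fraction is at most $\pi+\rho^2$, except with probability $e^{-2\rho^4d}$. Those coordinates then contribute at most $(\sqrt\pi+\rho)\|w\|$. By Hoeffding's inequality, the others contribute at most $\rho\|w\|$, except with probability $e^{-\rho^2d/2}\le e^{-2\rho^4d}$. □

**(3.) Removing adaptivity.** Take $n=\lfloor c/H(\nu)\rfloor$ and $T=\lfloor K/2\rfloor(n+1)$. The coefficients $\alpha_t,\beta_{t,j}$ depend on the hidden vectors and may carry information about them. We control this by rounding and a union bound.

Replace the oracle by one that rounds each coefficient toward zero on a grid of mesh $\zeta$. Off $\mathcal E$, let its coefficients be zero. Each coordinate of $\sqrt d\,g_t$ moves by at most $\nu\zeta(2R\sqrt d+K)$. On $\mathcal E$, Lemma B.1(c) bounds the total variation between the two transcripts by
$$T\sqrt{2d\,H\big(\nu\zeta(2R\sqrt d+K)\big)}.$$
By Assumption 2.4, this is at most $0.01$ for some $\zeta\le1/2$ with $\log(1/\zeta)=\mathcal O(\log(dT(2+\nu)))$. The constant depends on $B$ and $a$. There are at most $\exp(CTK\log(1/\zeta))$ sequences of rounded coefficients.

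Fix any such sequence in advance. Define a fictitious run whose answer to query $x_s$ is
$$\nu\Big(\alpha_sx_s+\sum_i\beta_{s,i}u_i\Big)+\xi_s/\sqrt d.$$
When $\|x_s\|>2R$, add the term $\nu\nabla F_*(x_s)$, which does not depend on the hidden vectors.

Fix $j$ and condition on all $u_i$ with $i\ne j$. In the fictitious run, $x_t$ and $w_j(x_t)$ are functions of independent randomness and of
$$Y_s=\nu\beta_{s,j}u_j+\xi_s/\sqrt d,\qquad s<t.$$
So Lemma C.4 applies to both vectors. By Lemma B.1(a), the sum in that lemma is at most $Cm_{t,j}H(\nu)$. For a small enough constant in $n$, its conclusion implies (5) and (6).

Take a union bound over $j$, $t$, the two vectors, and all coefficient sequences. The total failure probability is at most
$$4K(T+1)\exp\big(CTK\log(1/\zeta)-2\rho^4d\big).$$
This is at most $0.01$ once $d\ge CK^9T\log(1/\zeta)$. Since $H(\nu)\ge c_P\min\{1,\nu^2\}$ by Lemma B.1(a), this requirement is polynomial in $K$ and $1/\nu$ for $\nu\le1$.

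The run with the rounded oracle equals the fictitious run for its own coefficient sequence. It is therefore $n$-slow with probability at least $0.99$.

**(4.) Conclusion.** Apply Lemma C.3 and undo the rounding. With probability at least $0.97$, the event $\mathcal E$ holds and the output satisfies Lemma C.2(b). By averaging, some fixed hidden vectors in $\mathcal E$ give this outcome with probability at least $3/4$. For the function (4), the outcome says
$$\|\nabla F(x_{T+1})\|\ge\frac\nu2,\qquad F(x_{T+1})-F^*\ge\frac{L_0\nu^2K}{2L}.\tag{7}$$

Choose $\nu=4\epsilon$ and $K=\lfloor c\Delta L/\epsilon^2\rfloor$. Then $F\in\mathcal F(\Delta,L)$. Since $H(4\epsilon)\le16H(\epsilon)$, we have $T\ge c\Delta L/(\epsilon^2H(\epsilon))$. An algorithm with fewer queries can be padded to this length. □

### C.4 PROOF OF THEOREM 3.5

Use the same function without rounding. Take $n=\lfloor c\sigma^2/\nu^2\rfloor$ and $T=\lfloor K/2\rfloor(n+1)$.

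By the law of large numbers, for large $d$ the Gram matrix of
$$u_1,\dots,u_K,\quad\frac{\xi_1}{\sigma\sqrt d},\dots,\frac{\xi_T}{\sigma\sqrt d}$$
is within $\rho/4$ of the identity with probability at least $0.99$. Work on this event, which implies $\mathcal E$.

Fix $j$ and put $Y_s=\nu\beta_{s,j}u_j+\xi_s/\sqrt d$. By Lemma C.2(c) and induction, $x_t$ lies in the span of $\{u_i:i\ne j\}$ and $\{Y_s:s<t\}$. So does $w_j(x_t)$.

Let $w=\sum_{i\ne j}a_iu_i+\sum_{s<t}b_sY_s$ be any vector in that span. Let $y$ be its coefficient vector in the nearly orthonormal system above, so that $\|y\|\le2\|w\|$. Its noise coefficients are $\sigma b_s$, and its $u_j$-coefficient is $\nu\sum_sb_s\beta_{s,j}$. By Cauchy–Schwarz,
$$\langle u_j,w\rangle\le\Big(\frac{C\nu\sqrt{m_{t,j}}}\sigma+\frac\rho4\Big)\|y\|.$$
This proves (5) and (6), so Lemma C.3 gives (7). The choices $\nu=4\epsilon$ and $K=\lfloor c\Delta L/\epsilon^2\rfloor$ finish the proof. □

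### C.5 PROOF OF THEOREM 3.7

**(1.)** Take $t=\sqrt{\mu\epsilon}$, the set and sign from Lemma C.1, and $\tau=\sqrt{P(A)}-m_*/2$. As in Appendix C.1, batches of size $\widetilde{\mathcal O}(1/H(t))$ give $\|\hat g-\nabla F\|\le t$ at all iterations with probability at least $1-\delta$. By (1) and the PL condition, after $I$ steps the error is at most
$$(1-1/\kappa)^I\Delta+t^2/(2\mu).$$
Take $I=\lceil\kappa\log(2\Delta/\epsilon)\rceil$.

**(2.) and (3.)** The function (4) has PL parameter $L/(4KL_0)$. Choose
$$K=\lfloor\kappa/(4L_0)\rfloor,\qquad\nu=8\sqrt{\mu\epsilon}.$$
The PL parameter is then at least $\mu$, and the initial gap is at most $C\epsilon\le\Delta$. Since $K\ge\kappa/(8L_0)$, the error in (7) is at least $4\epsilon$.

Appendices C.3 and C.4 establish (7) for $T\le cK/H(\nu)$ and $T\le cK\sigma^2/\nu^2$, respectively. Lemma B.1(a) completes the proof. □

### C.6 PROOF OF THEOREM 3.9

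**(1.) The modulus.** Put $a=1/\theta<2$. The density of $E^\theta$ is $p(y)=ay^{a-1}e^{-y^a}$ on $y>0$. Its shift by $t$ gives no mass to $[0,t]$, so $h^2(t)\ge\frac12(1-e^{-t^a})$.

Conversely, splitting the Hellinger integral at $2t$ gives
$$2h^2(t)\le2P([0,2t])+t^2\int_t^\infty\big((\sqrt p)'\big)^2=\mathcal O_\theta(t^a)\qquad(t\le1).$$
Here $((\sqrt p)')^2=\mathcal O(y^{a-3})$ near zero and is integrable at infinity. After scaling, $H(t)\asymp_\theta(t/\sigma)^{1/\theta}$ for $t\le\sigma$. Theorems 3.3 and 3.7(2) now give the lower bounds.

For the symmetric law in Section 4, the upper bound on $h^2$ is obtained in the same way. For the lower bound, use the interval $[-t/2,t/2]$. Its mass is asymptotic to $(t/2)^a$, and its mass under the shifted law is asymptotic to $\frac12(3^a-1)(t/2)^a$. The constants differ when $a<1$.

**(2.) The upper bounds.** The minimum of $N$ copies of $E^\theta$ is distributed as $N^{-\theta}E^\theta$. Estimate each coordinate of $\sqrt d\,\nabla F(x)$ by the batch minimum of $\sqrt d\,g$, minus the left endpoint of the support of $P$. In every dimension,
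$$\mathbb E\|\hat g-\nabla F(x)\|^2\le C_\theta\sigma^2N^{-2\theta}.$$

By (1), a uniformly chosen point among $I$ gradient iterates satisfies
$$\mathbb E\|\nabla F\|^2\le\frac{2\Delta L}I+C_\theta\sigma^2N^{-2\theta}.$$
Take $I\asymp\Delta L/\epsilon^2$ and $N\asymp_\theta(\sigma/\epsilon)^{1/\theta}$.

Under the PL condition, the expected error of the last iterate is at most
$$(1-1/\kappa)^I\Delta+\frac{C_\theta\sigma^2N^{-2\theta}}{2\mu}.$$
Take $I\asymp\kappa\log(\Delta/\epsilon)$ and $N\asymp_\theta(\sigma^2/(\mu\epsilon))^{1/(2\theta)}$. In both cases, Markov's inequality gives success probability at least $1/2$. □
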